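# Randomized Response Answers Subset Queries with Optimal Error under Blowfish Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Blowfish privacy protects only those pairs of values that are joined by an edge of a policy graph. A basic question is which mechanism answers a given workload with the least error under a given policy. We answer this question, against all mechanisms, for a large class of workloads that need not be linear.

Suppose the input has $d$ coordinates, the policy is a tree, and each query applies an arbitrary fixed function to yes/no tests on $w$ of the coordinates. We prove that any error per query attained by an $\epsilon$-private mechanism is also attained by randomized response on the edges of the tree, with parameter $\epsilon+12\sqrt{w/d}$. Approximate privacy helps by at most an additive term proportional to $d\delta$. For ordinary differential privacy on bits, this extends the Dinur–Nissim bound from subset sums to every statistic of a subset. A weaker form holds for every policy graph.

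We then show that the same mechanism is optimal among one-round local protocols, up to a constant factor in error. As an application, $d$-dimensional range queries under the grid policy need exactly $\exp(\Theta(d^{1/3}))$ users in that model, for constant $\epsilon$ and accuracy. The previous bound was exponential in $d$.

## 1 Introduction

Blowfish privacy [12] lets a data owner specify, through a policy graph $G$, which pairs of values an adversary must be unable to tell apart. Haney, Machanavajjhala and Ding [11] asked how much accuracy such a policy buys, and which mechanism obtains it. They showed that, for matrix mechanisms, answering a workload under $G$ is the same as answering its differences along the edges of $G$ under differential privacy. This gave them good strategies for range queries on grids.

An equivalence of this kind does not say which mechanism is best. Mechanisms can correlate their noise, adapt it to the data, or release nonlinear summaries, and a lower bound has to rule out all of these.

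One mechanism is always available: perturb each coordinate of the input separately. We show that it cannot be improved when a query may concern any small fraction of the coordinates. This holds whatever function of those coordinates the query computes.

**Overview of Results.** The input is a vector of $d$ values, and neighboring inputs differ in one coordinate, along one edge of $G$. The coordinates may be the individuals in a curator's database or the attributes of one individual. For a tree $G$ and a function $f$ on $w$ bits, the *subset workload* $W_f$ applies $f$ to every choice of $w$ tests of the form "on which side of this edge is this coordinate?".

Our main result (Theorem 4.4) is that randomized response with parameter $\epsilon+12\sqrt{w/d}$ answers $W_f$ at least as well as any $\epsilon$-private mechanism does. No factor is lost in the error, and the mechanism does not depend on $f$. So for $w=o(d)$, a trusted curator is worth only an $o(1)$ change in $\epsilon$. The optimal error is given by a formula in the mixed differences of $f$ of all orders, where the transformation of [11] uses first differences. For general policy graphs, independent perturbation again matches every mechanism, at a larger privacy parameter (Theorem 4.6).

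We next consider users who randomize their own records. Randomized response is optimal among all one-round protocols, up to the same change in $\epsilon$ and a constant factor in error (Theorem 6.2). Here the order $\sqrt{w/d}$ is best possible. We use this analysis to determine how many users are needed for range queries under the grid policy of [11] (Corollary 6.4). Figure 1 summarizes the results.

| Model and policy | Workload | Earlier work | This paper |
|---|---|---|---|
| Curator, tree | $W_f$, any $f$ | Sums, up to constants [5, 22] | Randomized response is optimal |
| Curator, any graph of maximum degree $\Delta$ | Any statistic of a subset | | Independent noise at $4\epsilon+\ln(17\Delta)$ suffices |
| Local, tree for each attribute | $W_f$, any $f$ | | Randomized response is optimal up to a constant |
| Local, grid, $d^{-1/4}\le\epsilon\le1$ | Range queries | $O(1/\epsilon^2)^d$ users [24] | $\exp(\Theta((d/\epsilon^2)^{1/3}))$ users |

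*Figure 1: Summary of results. "Optimal" allows $\epsilon$ to increase by $12\sqrt{w/d}$.*

**Organization.** Section 2 fixes notation. Section 3 defines the mechanism and computes its error, and Section 4 shows that it is optimal. Section 5 gives the upper bound for range queries. Section 6 gives lower bounds for local protocols. Proofs not given in the text are in Appendix A.

**Related Work.** Randomized response is due to Warner [23]. Dinur and Nissim [5] showed that subset sums need error of the order of the square root of the database size. Wang, Ying and Zhang [22] showed that randomized response has the optimal order of error for sums of per-row functions. Both results concern linear statistics. Kairouz, Oh and Viswanath [14] proved it optimal for every function when each bit is held by a separate party. In that model every protocol is a post-processing of randomized response, which is false for a curator. We know of no earlier optimality theorem for general statistics against a curator.

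Xiang et al. [24] introduced the randomizer of Section 3 for the grid policy, with an unbiased estimator for range queries. Ghazi et al. [9] study per-attribute privacy with a curator. Edmonds, Nikolov and Ullman [7] characterize one-round protocols under standard local privacy, where marginals need $2^{\Omega(\sqrt d)}$ users. The exponent $1/3$ is known from population recovery [4, 17], where the noise is fixed to be independent bit flips. Our upper bound for range queries combines that rate with the randomizer of [24]. The lower bound against every randomizer is new.

Several tools are borrowed. Selecting and negating coordinates at random is the embedding behind Sherstov's pattern matrices [19]. McGregor et al. [15] used the fact that a private mechanism leaves its input a Santha–Vazirani source. Theorem 4.3 is a variance bound of Bhattacharyya's type [1], and its proof uses the Efron–Stein decomposition [8]. Lemma 4.1 follows the coordinate-by-coordinate repair of Jha and Raskhodnikova [13], with an observation of Crandall and Tartar [3]. Lemma 6.1 uses the duality between two-point bounds and linear estimators [6, 18]. For a different notion of universal optimality, concerning Bayesian users of a single query, see [2, 10].

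## 2 Background and Notation

### 2.1 Blowfish Privacy

Let $G=(V,E)$ be a connected policy graph with $|V|=k\ge2$. Two inputs $u,u'\in V^d$ are *neighbors* if they differ in one coordinate $j$ and $(u_j,u_j')\in E$.

**Definition 2.1.** A mechanism $M$ on $V^d$ is $(\epsilon,\delta,G)$-*private* if, for all neighbors $u,u'$ and all sets $Y$ of outputs,
$$\Pr[M(u)\in Y]\le e^\epsilon\Pr[M(u')\in Y]+\delta .$$

Throughout, $\epsilon>0$. If the coordinates are individuals, this is Blowfish privacy with policy $G$. For $V=\{0,1\}$ it is ordinary differential privacy. If the coordinates are the attributes of one record and $G$ is the line graph, it is Blowfish privacy for that record under the grid policy $G^1_{k^d}$ of [11].

We write sums over outputs. For continuous outputs they are integrals of densities, and nothing else changes.

### 2.2 Query Workloads

A query is a function $q:V^d\to\mathbb R$, and a workload $W$ is a set of queries. From the output of $M$, the analyst computes an estimate $\tilde q$ of each query. The *error per query* is
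$$\mathrm{ERROR}_M(W)=\max_{u\in V^d}\ \max_{q\in W}\ \mathbb E\,(\tilde q-q(u))^2 .$$
Its infimum over all $(\epsilon,\delta,G)$-private mechanisms and all estimators is $\mathrm{MINERROR}^G_{\epsilon,\delta}(W)$.

**Definition 2.2.** Let $G$ be a tree. A *literal* on coordinate $j$ is a function $\mathbf 1[u_j\in C]$, where $C$ is one of the two components left by deleting an edge of $G$. For $f:\{0,1\}^w\to\mathbb R$, the *subset workload* $W_f$ consists of all queries $f(\ell_1(u),\dots,\ell_w(u))$ in which $\ell_1,\dots,\ell_w$ are literals on distinct coordinates.

**Example 2.1.** For $V=\{0,1\}$ the literals are $u_j$ and $1-u_j$. The sum function gives signed subset sums, and AND gives the cells of the $w$-way marginals. For the line graph the literals are thresholds, and AND gives one-sided range queries. Other choices of $f$ give decision trees, halfspaces and so on.

### 2.3 Local Protocols

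In a *one-round $(\epsilon,\delta,G)$-protocol*, each of $n$ users holds a record in $V^d$ and sends the output of an $(\epsilon,\delta,G)$-private mechanism on it. The mechanisms may depend on the user and on public randomness.

The records are drawn independently from an unknown distribution $\pi$, and the analyst estimates $\mathbb E_\pi q$ for each $q\in W$. The error per query is the largest mean squared error over $\pi$ and $q$. For a counting query, $\mathbb E_\pi q$ differs from the fraction in the sample by at most $1/(2\sqrt n)$ in root mean square.

### 2.4 Distances Between Distributions

Let $\mathrm{TV}$ be total variation distance, and let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use these standard facts: $H$ is a metric, $\mathrm{TV}\le H$, $H^2\le2\,\mathrm{TV}$, $H^2\le\chi^2$, and $H^2$ is subadditive over independent components.

We also use Le Cam's *two-point bound*. Suppose two experiments are at distance $\mathrm{TV}\le1/2$ and their target values differ by $\gamma$. The two mean squared errors of any estimator sum to at least $(1-\mathrm{TV})\gamma^2/2$, so one of them is at least $\gamma^2/8$.

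## 3 Blowfish Randomized Response

Let $G$ be a tree with a fixed root. Encode a value $v$ by one bit for each edge, equal to 1 when the edge lies on the path from the root to $v$. This is the transformed database $P_G^{-1}x$ of [11] for a single record.

**Definition 3.1.** *Randomized response with parameter $\epsilon$* encodes every coordinate in this way and flips each bit independently with probability $p=1/(1+e^\epsilon)$.

The encodings of neighbors differ in one bit, so the mechanism is $(\epsilon,0,G)$-private. Every literal is one of these bits or its negation. If the literals of a query have values $z\in\{0,1\}^w$, the analyst therefore sees independent noisy copies $\tilde z_1,\dots,\tilde z_w$.

Put
$$\rho=\tanh(\epsilon/2),\qquad \kappa(\epsilon)=4\sinh^2(\epsilon/2).$$
For $\epsilon\le1$ we have $\kappa(\epsilon)=\Theta(\epsilon^2)$. For $g:\{0,1\}^w\to\mathbb R$, let $D_ig(z)=g(z\oplus e_i)-g(z)$ and $D_A=\prod_{i\in A}D_i$. Let $\hat g$ be the multilinear polynomial of $g$, evaluated at $\hat z_i=(\tilde z_i-p)/(1-2p)$.

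**Lemma 3.1.** *For every $z$, we have $\mathbb E\,\hat g=g(z)$ and*
$$\mathbb E\,\hat g^2=\sum_{A\subseteq[w]}\kappa(\epsilon)^{-|A|}\,(D_Ag(z))^2 .$$

The analyst may estimate $f$ by $\hat g$ for any $g$. So randomized response answers $W_f$ with error per query
$$\mathrm{RR}_\epsilon(f)=\min_g\ \max_z\ \Big[(g(z)-f(z))^2+\sum_{A\ne\emptyset}\kappa(\epsilon)^{-|A|}(D_Ag(z))^2\Big].$$
This is a convex program that does not involve $d$ or $k$.

**Example 3.1.** For the sum of $w$ bits, $\hat f$ has variance $w/\kappa(\epsilon)$. For the $\pm1$-valued parity $\psi$ of $r$ bits, $\hat\psi$ has second moment $\rho^{-2r}$.

The factor $\rho^{-2r}$ cannot be avoided. Draw $m\ge\rho^{-2r}$ independent blocks of $r$ bits with density $1+\theta\psi$ relative to uniform. The noisy blocks have density $1+\theta\rho^r\psi$. The two choices $\theta=\pm\rho^{-r}/(4\sqrt m)$ give $H^2\le1/8$ in total. By the two-point bound, estimating $\theta$ incurs error at least $\rho^{-2r}/(32m)$.

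## 4 Optimality of Randomized Response

We turn the estimators of an arbitrary mechanism into estimators for randomized response. Restricting all coordinates to the ends of one edge reduces the problem to $V=\{0,1\}$. A query of $W_f$ is then $x\mapsto f(x_S\oplus a)$, where $S$ is a $w$-tuple of distinct coordinates and $a\in\{0,1\}^w$.

**Definition 4.1.** A distribution $\mu$ on a cube is *$\epsilon$-smooth* if $\mu(x)\le e^\epsilon\mu(x')$ whenever $x,x'$ differ in one bit. A pair of random variables $(x,y)$ is *$\epsilon$-smooth* if the conditional law of $x$ given $y$ is $\epsilon$-smooth.

Smoothness is preserved by taking marginals and by conditioning on the values of some coordinates. If $x$ is uniform and $M$ is private with $\delta=0$, then $(x,M(x))$ is smooth. A positive $\delta$ changes little.

**Lemma 4.1.** *If $x$ is uniform on $\{0,1\}^d$ and $M$ is $(\epsilon,\delta)$-private, then $(x,M(x))$ is within total variation distance $d\delta/2$ of an $\epsilon$-smooth pair.*

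A smooth distribution can bias a particular long parity. A random parity, however, has little more bias than it would have under independent noise. Write $\hat\nu(S)=\mathbb E_\nu(-1)^{\sum_{j\in S}x_j}$.

**Lemma 4.2.** *Let $\nu$ be $\epsilon$-smooth on $\{0,1\}^m$, and let $S$ be a uniformly random set of $t$ coordinates, where $1\le t\le m$. Then*
$$\mathbb E_S\,\hat\nu(S)^2\le\big(\rho+\lfloor m/t\rfloor^{-1/2}\big)^{2t}.$$

**Definition 4.2.** The *selection channel* of a pair $(x,y)$ takes an input $z\in\{0,1\}^w$. It draws $(x,y)$ and an independent uniform $w$-tuple $S$ of distinct coordinates, and outputs $(y,S,x_S\oplus z)$. We write $\mathbb E_z$ for expectation over this output.

Thus the channel outputs $y$ together with a random query whose literals take the values $z$ on $x$. The next inequality is the core of the paper.

**Theorem 4.3.** *Let $(x,y)$ be $\epsilon$-smooth with $x\in\{0,1\}^d$. Let $1\le w\le d/4$ and $b=\lfloor d/(2w)\rfloor$, and put*
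$$\lambda_t=\frac{2b}{b-1}\Big(\sinh\frac\epsilon2+\sqrt{\frac{2t}d}\,\cosh\frac\epsilon2\Big).$$
*Let $h$ be any square-integrable function of the output of the selection channel, and let $g(z)=\mathbb E_zh$. Then for every $z$,*
$$\sum_{A\subseteq[w]}\lambda_{|A|}^{-2|A|}\,(D_Ag(z))^2\ \le\ \mathbb E_z\,h^2. \tag{1}$$
*Moreover, $\lambda_t^2\le\kappa(\epsilon+12\sqrt{w/d})$ for all $t\le w$.*

The difficulty is that all $2^w$ terms must be paid for by a single copy of $\mathbb E_zh^2$. To arrange this, we hide each selected coordinate among $b-1$ decoys. We then decompose $h$ orthogonally as a function of which candidates are the real ones. Since $h$ does not read the decoys, the term indexed by $A$ is determined by the component indexed by $A$. Lemma 4.2 bounds the ratio between the two.

By Lemma 3.1, the left side of (1) dominates the second moment of $\hat g$ at the larger parameter. So $\hat g$ has the same mean as $h$ and no larger variance, at every $z$. This gives the main theorem.

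**Theorem 4.4.** *Let $G$ be a tree, let $1\le w\le d/4$, and let $\epsilon'=\epsilon+12\sqrt{w/d}$. For every $f:\{0,1\}^w\to\mathbb R$,*
$$\mathrm{RR}_{\epsilon'}(f)-\frac{d\delta}2(\max f-\min f)^2\ \le\ \mathrm{MINERROR}^G_{\epsilon,\delta}(W_f)\ \le\ \mathrm{RR}_\epsilon(f).$$

**Remarks.** We have $\mathrm{RR}_\epsilon(f)\le(\kappa(\epsilon')/\kappa(\epsilon))^w\,\mathrm{RR}_{\epsilon'}(f)$. For $\delta=0$, fixed $\epsilon$ and $w=o(d^{1/3})$, randomized response is therefore within a factor $1+o(1)$ of optimal with no change in $\epsilon$. Some restriction on $w/d$ is needed. When $w=d$ and $f$ is a parity of bits, a curator can answer all of $W_f$ by releasing one noisy bit.

**Example 4.1.** Fix $r$, let $w=rm$, and let $f$ be the sum of the parities of $m$ disjoint blocks of $r$ bits. For $r=2$ this counts, up to scaling, the agreeing pairs in a list of pairs of people.

Taking $g=f$ gives $\mathrm{RR}_\epsilon(f)\le m\rho^{-2r}$. In Example 3.1, $f/m$ has mean $\theta$ and variance at most $1/m$. Hence $\mathrm{RR}_\epsilon(f)^{1/2}\ge\sqrt m\,(\rho^{-r}/\sqrt{32}-1)$ when $m\ge\rho^{-2r}$.

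If also $\epsilon$ is small enough, $\delta=0$ and $w\le\epsilon^2d$, the optimal error of a curator is $\Theta_r(w/\epsilon^{2r})$. The case $r=1$ is the Dinur–Nissim rate.

Negated literals can be dropped at the cost of a factor of two in $\epsilon$.

**Corollary 4.5.** *Let $V=\{0,1\}$, let $d$ be even, and let $1\le w\le d/8$. Any $\epsilon$-differentially private mechanism for the queries $f(x_S)$ has error per query at least $\mathrm{RR}_{2\epsilon+17\sqrt{w/d}}(f)$.*

The decoy argument also applies to arbitrary policy graphs and arbitrary functions of the selected values.

**Theorem 4.6.** *Let $G$ be any connected policy graph, with maximum degree $\Delta$. There is a $(4\epsilon+\ln(17\Delta),0,G)$-private randomizer $R:V\to V$, depending only on $G$ and $\epsilon$, with the following property.*

*Let $f:V^w\to\mathbb R$ and $d\ge2kw$, and let $W$ consist of the queries $f(u_S)$ for all $w$-tuples $S$ of distinct coordinates. Applying $R$ independently to each coordinate answers $W$ with error per query at most that of any $(\epsilon,0,G)$-private mechanism.*

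## 5 Upper Bounds

Let $G$ be the line graph on $[k]$. Let $R_{k^d}$ be the workload of all range queries, that is, the indicators of the boxes $\prod_j[l_j,r_j]$. We bound the number of users that randomized response needs. The rate in $d$ is that of population recovery [4, 17], and Lemma 3.1 gives a short proof.

**Theorem 5.1.** *Let $0<\alpha<1$, $\ell=\log_2(4/\alpha)$ and $t=\lceil\max\{\ell,(d\ell^4/\kappa(\epsilon))^{1/3}\}\rceil$. With $n\ge2e^{6t}/\alpha^2$ users, randomized response answers $R_{k^d}$ with error per query at most $\alpha^2$.*

*Proof.* Write $\kappa=\kappa(\epsilon)$. A record lies in a box exactly when $z=0$, where $z$ lists at most $2d$ literals, one for each constraint that can be violated. These literals come from distinct bits of the encoding, so their noisy copies are independent.

For $c\in[0,1]$, the function $c^{|z|}=\prod_i(1-(1-c)z_i)$ has an estimator with second moment
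$$\prod_i\big(c^{2z_i}+(1-c)^2/\kappa\big)\le\exp\big(2d(1-c)^2/\kappa\big). \tag{2}$$

Let $T_t$ be the Chebyshev polynomial of degree $t$, let $\theta=(\ell/t)^2\le1$, and put
$$g(z)=T_t\big((1+\theta)^{1-|z|}\big)\big/\,T_t(1+\theta).$$
Then $g(0)=1$. Also $T_t(1+\theta)\ge\frac12(1+\ell/t)^t\ge2^{\ell-1}$, so $|g(z)|\le\alpha/2$ for $z\ne0$.

The coefficients of $T_t$ have absolute sum at most $(1+\sqrt2)^t$. So $g$ is a combination of the functions $c^{|z|}$ with $c=(1+\theta)^{-j}$ and $0\le j\le t$, and its coefficients have absolute sum at most $5^t$. Each such $c$ satisfies $1-c\le t\theta=\ell^2/t$. By (2) and the triangle inequality,
$$\mathbb E\,\hat g^2\le25^t\exp\big(2d\ell^4/(\kappa t^2)\big)\le e^{6t}.$$
The average of $\hat g$ over the users has error at most $\alpha^2/4+e^{6t}/n\le\alpha^2$. ∎

The bound does not depend on $k$. The same proof applies to any fixed database.

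## 6 Error Lower Bounds under Local Blowfish

### 6.1 General Lower Bound

The analyst of a local protocol may combine the messages in any way. The next lemma replaces this by a function of a single message, to which Theorem 4.3 applies.

**Lemma 6.1.** *Let $G$ be a tree, $\alpha>0$ and $\delta\le1/(64nd)$. Suppose a one-round $(\epsilon,\delta,G)$-protocol with $n$ users answers $W_f$ with error per query at most $\alpha^2$. Then there are an $\epsilon$-smooth pair and a function $h$ of the output of its selection channel such that:*

1. *$|\mathbb E_zh-f(z)|\le\sqrt8\,\alpha$ for every $z$;*
2. *$h$ has variance at most $256\,n\alpha^2$ under every distribution of the input $z$.*

**Theorem 6.2.** *Under the hypotheses of Lemma 6.1, let $1\le w\le d/4$. With the same $n$ users, randomized response with parameter $\epsilon+12\sqrt{w/d}$ answers $W_f$ with error per query at most $264\,\alpha^2$.*

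*Proof.* Take $h$ from Lemma 6.1 and let $g(z)=\mathbb E_zh$. By Theorem 4.3 and Lemma 3.1, $\hat g$ has the same mean as $h$ and no larger second moment at every $z$. So its variance is at most $256\,n\alpha^2$ under every distribution of $z$. Its average over the users has error at most $8\alpha^2+256\alpha^2$. ∎

The users' messages do not depend on $f$. One collection of messages therefore serves all subset workloads of width at most $w$ at once.

**Example 6.1.** The order $\sqrt{w/d}$ in Theorem 6.2 is best possible. Let $V=\{0,1\}$, let $f$ be the parity of $w$ bits, and let $2^{-w}\le\epsilon\le1$. Each user can report a random $w$-set with a noisy copy of its parity. This gives error at most $\binom dw\rho^{-2}/n$.

By Example 3.1, randomized response with parameter $\epsilon'$ has error at least $\tanh(\epsilon'/2)^{-2w}/(32n)$ for large $n$. Since $\binom dw\le(ed/w)^w$, it comes within a constant factor only if $\epsilon'=\Omega(\sqrt{w/d})$.

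### 6.2 Lower Bounds for $R_{k^d}$

We use a result of Nisan and Szegedy [16]: a real polynomial $P$ with $|P(0)-1|\le1/3$ and $|P(s)|\le1/3$ for $s=1,\dots,m$ has degree at least $\sqrt{m/6}$.

**Theorem 6.3.** *Let $G$ be the line graph, $d\ge4$, $w=\lfloor d/4\rfloor$ and*
$$r=\Big\lfloor\tfrac1{40}\min\big\{(w/\kappa(\epsilon))^{1/3},\sqrt w\big\}\Big\rfloor .$$
*Any one-round $(\epsilon,\delta,G)$-protocol with $\delta\le1/(64nd)$ that answers $R_{k^d}$ with error per query at most $1/144$ has $n\ge4^r/288$ users.*

*Proof.* Assume $r\ge1$ and write $\kappa=\kappa(\epsilon)$. Let $f(z)=\mathbf 1[z=0]$, so that $W_f\subseteq R_{k^d}$. Lemma 6.1 with $\alpha=1/12$ gives $h$ with variance at most $2n$, whose mean $g$ satisfies $|g-f|\le1/4$.

Let $a_t$ be the average of $D_Ag(0)$ over the sets $A$ of size $t$. Subtracting $g(0)^2$ from both sides of (1) gives, for $t\ge1$,
$$\binom wt\,a_t^2\le2n\,\lambda_t^{2t}.$$
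Since $b\ge2$ and $t\le w\le d/4$,
$$\lambda_t^2\le32\Big(\sinh^2\frac\epsilon2+\frac{2t}d\cosh^2\frac\epsilon2\Big)\le12\kappa+\frac{16t}w .$$

We have $g(\mathbf 1_C)=\sum_{A\subseteq C}D_Ag(0)$. So the average of $g$ over the points of weight $s$ is $\sum_ta_t\binom st$. Let $s\le7r^2$, which is at most $w$, and let $t>r$. Using $\binom wt\ge(w/t)^t$ and $\binom st\le(es/t)^t$,
$$|a_t|\binom st\le\sqrt{2n}\,\Big[e^2\Big(\frac{12\kappa s^2}{wt}+\frac{16s^2}{w^2}\Big)\Big]^{t/2}\le\sqrt{2n}\,\Big[e^2\Big(\frac{588}{40^3}+\frac{784}{40^4}\Big)\Big]^{t/2}\le\sqrt{2n}\;2^{-t}.$$

If $n<4^r/288$, these terms sum to less than $1/12$. The polynomial $P(s)=\sum_{t\le r}a_t\binom st$ then satisfies the Nisan–Szegedy conditions with $m=7r^2$. Its degree is at most $r<\sqrt{m/6}$, a contradiction. ∎

Theorems 5.1 and 6.3 match.

**Corollary 6.4.** *Fix $0<\alpha\le1/12$. There is an absolute constant $c>0$ such that the following holds for all $k\ge2$ and $d^{-1/2}\le\kappa(\epsilon)\le cd$. The least number of users with which a one-round $(\epsilon,0,G)$-protocol for the line graph $G$ answers $R_{k^d}$ with error per query $\alpha^2$ is*
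$$\exp\big(\Theta_\alpha\big((d/\kappa(\epsilon))^{1/3}\big)\big).$$

For constant $\epsilon$, the grid policy thus lowers the exponent from the $\Omega(\sqrt d)$ of standard one-round local privacy [7] to $\Theta(d^{1/3})$.

## 7 Conclusions

When queries may concern any small fraction of the coordinates, randomized response on the edges of a tree policy is optimal for every function of the selected literals. Its error is governed by mixed differences along the policy graph. The conclusion holds against a trusted curator and, up to a constant factor, against all one-round local protocols.

Two questions remain open. For general policy graphs, Theorem 4.6 increases the privacy parameter substantially. We do not know whether $\epsilon+o(1)$ suffices when the randomizer may depend on the workload. Also, our local lower bounds do not cover interactive protocols.

## A Omitted Proofs

### Proof of Lemma 3.1

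The variables $\hat z_i-z_i$ are independent, with mean 0 and variance $p(1-p)/(1-2p)^2=1/\kappa(\epsilon)$. Expanding the multilinear polynomial around $z$ gives
$$\hat g=\sum_A\pm D_Ag(z)\prod_{i\in A}(\hat z_i-z_i).$$
The constant term is $g(z)$, and the products are orthogonal. ∎

### Proof of Lemma 4.1

For a nonnegative function $\mu(x,y)$, put
$$(\tau_j\mu)(x,y)=\mu(x\oplus e_j,y),\qquad v_j(\mu)=\|(\mu-e^\epsilon\tau_j\mu)_+\|_1 .$$
The law of $(x,M(x))$ has $v_j\le\delta$ for every $j$, by privacy. A law with all $v_j=0$ is $\epsilon$-smooth.

With $p=1/(1+e^\epsilon)$, define pointwise
$$\Pi_j\mu=\mathrm{median}\big\{\mu,\ p(\mu+\tau_j\mu),\ (1-p)(\mu+\tau_j\mu)\big\}.$$
This map preserves the mass of each pair $\{(x,y),(x\oplus e_j,y)\}$, and $v_j(\Pi_j\mu)=0$. On a pair with masses $m_1>e^\epsilon m_2$ it moves mass $p(m_1-e^\epsilon m_2)$, and it leaves the other pairs alone. So $\mathrm{TV}(\mu,\Pi_j\mu)=p\,v_j(\mu)$.

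The map $\Pi_j$ is monotone, so $(\Pi_j\mu-\Pi_j\nu)_+\le\Pi_j(\max\{\mu,\nu\})-\Pi_j\nu$. Since it preserves mass,
$$\|(\Pi_j\mu-\Pi_j\nu)_+\|_1\le\|(\mu-\nu)_+\|_1 .$$
It also commutes with $\tau_i$ and with multiplication by $e^\epsilon$. Taking $\nu=e^\epsilon\tau_i\mu$ gives $v_i(\Pi_j\mu)\le v_i(\mu)$.

Apply $\Pi_1,\dots,\Pi_d$ in turn. At the end every $v_j$ is zero, and each step moves the law by at most $p\delta\le\delta/2$. ∎

### Proof of Lemma 4.2

Let $B=\lfloor m/t\rfloor$, and let $I_1,\dots,I_t$ be disjoint sets of $B$ coordinates each. Write $s_j=(-1)^{x_j}$ and $s_I=(s_j)_{j\in I}$. We show by induction on $t$, with $B$ fixed, that the Euclidean norm of the moment tensor satisfies
$$\|\mathbb E[s_{I_1}\otimes\cdots\otimes s_{I_t}]\|\le(\rho\sqrt B+1)^t. \tag{3}$$

The case $t=0$ is trivial. Let $\Gamma=\mathbb E[s_{I_2}\otimes\cdots\otimes s_{I_t}\mid x_{I_1}]$. The conditional law is smooth, so $\|\Gamma\|\le(\rho\sqrt B+1)^{t-1}$ at every point.

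Order $I_1$, and let $m_j$ be the conditional mean of $s_j$ given the earlier bits of $I_1$. Smoothness gives $|m_j|\le\rho$. Hence
$$\|\mathbb E[m_{I_1}\otimes\Gamma]\|\le\rho\sqrt B\,\max\|\Gamma\|.$$
The martingale differences $s_j-m_j$ are orthogonal and have second moment at most 1. Bessel's inequality, applied to each entry of $\Gamma$, gives
$$\|\mathbb E[(s_{I_1}-m_{I_1})\otimes\Gamma]\|\le(\mathbb E\|\Gamma\|^2)^{1/2}.$$
Adding the two bounds proves (3).

The square of the left side of (3), divided by $B^t$, is the average of $\hat\nu(S)^2$ over the sets $S$ with one element in each $I_i$. When the $I_i$ are chosen at random, such a set is uniform. ∎

### Proof of Theorem 4.3

Replacing $h(y,S,a)$ by $h(y,S,a\oplus z)$, we may assume $z=0$. The left side of (1) is convex in $g$, so by Jensen's inequality we may condition on $y$. We drop $y$ from the notation. Then $x$ has an $\epsilon$-smooth law $\mu$.

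*Step 1: decoys.* Draw a uniform $w\times b$ array $T$ of distinct coordinates. Independently, draw a uniform $J\in[b]^w$. Then $S_i=T_{i,J_i}$ defines a uniform $w$-tuple of distinct coordinates. Let $\xi=x_T$, with law $\mu_T$, and put
$$F(T,\xi,J)=h\big(S,(\xi_{i,J_i})_{i\le w}\big).$$
For $A\subseteq[w]$ define
$$F_A(T,\xi,J)=b^{-(w-|A|)}\sum_{J'\in[b]^w}F(T,\xi,J')\prod_{i\in A}\Big(\mathbf 1[J_i'=J_i]-\frac1b\Big). \tag{4}$$
For fixed $T$ and $\xi$, these are the orthogonal Efron–Stein components of $F$ as a function of $J$. Since $J$ is independent of $(T,\xi)$,
$$\sum_A\mathbb EF_A^2=\mathbb EF^2=\mathbb E_0h^2. \tag{5}$$

*Step 2: each difference depends on one component.* For $A=\emptyset$ we have $g(0)=\mathbb EF_\emptyset$, so $g(0)^2\le\mathbb EF_\emptyset^2$.

Now fix $A$ with $|A|=t\ge1$. Let $\nabla_J$ be the mixed difference, acting on functions of $\xi$, in the positions $(i,J_i)$ with $i\in A$. Flipping $z_i$ has the same effect on the argument of $h$ as flipping $\xi_{i,J_i}$. So
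$$D_Ag(0)=\mathbb E\big[(\nabla_JF(T,\cdot,J))(\xi)\big].$$

If $J_i'\ne J_i$ for some $i\in A$, then $F(T,\cdot,J')$ does not depend on $\xi_{i,J_i}$, and $\nabla_J$ sends it to zero. When $\nabla_J$ is applied to (4), only the terms with $J'_A=J_A$ remain, and for these $\nabla_J=\nabla_{J'}$. Therefore
$$\mathbb E\big[(\nabla_JF_A(T,\cdot,J))(\xi)\big]=(1-1/b)^t\,D_Ag(0).$$

The operator $\nabla_J$ is self-adjoint for the counting measure. So the left side equals $\mathbb E_{T,J}\sum_\xi F_A(T,\xi,J)\,\nabla_J\mu_T(\xi)$. The Cauchy–Schwarz inequality gives
$$(1-1/b)^{2t}(D_Ag(0))^2\le\Phi\cdot\mathbb EF_A^2,\qquad\text{where}\quad\Phi=\mathbb E_{T,J}\sum_\xi\frac{(\nabla_J\mu_T(\xi))^2}{\mu_T(\xi)}. \tag{6}$$

*Step 3: bounding $\Phi$.* Fix $J$, and fix all entries of $T$ except the $t$ entries $S_A$. Call the fixed coordinates $U$. Then $S_A$ is uniform among the remaining $m=d-bw+t$ coordinates.

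Let $\nu$ be the law of these $m$ coordinates given $x_U$. It is $\epsilon$-smooth and does not depend on $S_A$. The mixed difference of its marginal $\nu_{S_A}$ in all $t$ positions equals $\pm\hat\nu(S_A)$ at every point. So the sum over $\xi$ in (6) is
$$\mathbb E_{x_U}\Big[\hat\nu(S_A)^2\sum_{\zeta\in\{0,1\}^t}\frac1{\nu_{S_A}(\zeta)}\Big].$$

By smoothness, the conditional probability $c$ of a bit given the earlier bits satisfies $1/c+1/(1-c)\le4\cosh^2(\epsilon/2)$. Summing over one bit at a time, from the last to the first, bounds the inner sum by $(2\cosh(\epsilon/2))^{2t}$.

Also $\lfloor m/t\rfloor\ge(d-bw)/t\ge d/(2t)$. Lemma 4.2 now gives
$$\Phi\le\Big[2\cosh\frac\epsilon2\,\Big(\rho+\sqrt{2t/d}\Big)\Big]^{2t}=\big[(1-1/b)\lambda_t\big]^{2t}.$$
With (6) this yields $\lambda_t^{-2t}(D_Ag(0))^2\le\mathbb EF_A^2$. Summing over $A$ and using (5) proves (1).

*Step 4: the constant.* Let $\eta=\sqrt{w/d}\le1/2$. Since $d/(2w)\ge2$, we have $b-1\ge d/(6w)$. So $1/(b-1)\le3\eta$, and also $b/(b-1)\le2$. For $t\le w$,
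$$\frac{\lambda_t}2\le\sinh\frac\epsilon2+(3+2\sqrt2)\,\eta\cosh\frac\epsilon2\le\sinh\Big(\frac\epsilon2+6\eta\Big).$$
Hence $\lambda_t^2\le\kappa(\epsilon+12\eta)$. ∎

### Proof of Theorem 4.4

The upper bound was shown in Section 3. For the lower bound, let $M$ be $(\epsilon,\delta,G)$-private. Restrict every coordinate to the ends of one edge, named 0 and 1.

Let $h(y,S,a)$ be the estimate of the query $f(x_S\oplus a)$ from the output $y$, with any randomness of the analyst included in $y$. Clip $h$ to $[\min f,\max f]$, which cannot increase the error.

Let $x$ be uniform and $y=M(x)$. On input $z$, the selection channel outputs a query whose true answer on $x$ is $f(z)$. Given $x$, this query is independent of $y$. So for every $z$,
$$\mathbb E_z(h-f(z))^2\le\mathrm{ERROR}_M(W_f).$$
Pass to the smooth pair of Lemma 4.1. This raises the left side by at most $\frac{d\delta}2(\max f-\min f)^2$.

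Let $g(z)=\mathbb E_zh$ for the smooth pair. Theorem 4.3 gives
$$\sum_{A\ne\emptyset}\kappa(\epsilon')^{-|A|}(D_Ag(z))^2\le\mathbb E_zh^2-g(z)^2 .$$
Adding $(g(z)-f(z))^2$ to both sides turns the right side into $\mathbb E_z(h-f(z))^2$. The maximum of the left side over $z$ is then at least $\mathrm{RR}_{\epsilon'}(f)$. ∎

### Proof of Corollary 4.5

For $x\in\{0,1\}^{d/2}$ let $M'(x)=M(x,\mathbf 1-x)$. This mechanism is $2\epsilon$-differentially private. Every literal of $x$ is a coordinate of $(x,\mathbf 1-x)$, so $M'$ answers $W_f$ with no larger error. Apply Theorem 4.4, using $12\sqrt2<17$. ∎

### Proof of Theorem 4.6

Put $\Lambda=4e^{4\epsilon}$, and let $\mathrm{dist}$ be distance in $G$. Let $M$ be $(\epsilon,0,G)$-private, and let $h_S(y)$ be its estimate of $f(u_S)$.

*Step 1: an analogue of (1).* Form $2w$ disjoint groups of $k$ coordinates, indexed by $(i,\pm1)$ for $i\le w$. Fill each group with an independent uniform arrangement of $V$, and fix any other coordinates. Call the result $x$, and let $y=M(x)$.

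Draw $\sigma\in\{\pm1\}^w$ uniformly. For $z\in V^w$, let $S_i$ be the coordinate that holds $z_i$ in group $(i,\sigma_i)$. Write $h=h_S(y)$ and $g(z)=\mathbb E_zh$. Since $x_S=z$, we have $\mathbb E_z(h-f(z))^2\le\mathrm{ERROR}_M(W)$.

Fix $z$ and $v\in V^w$ with $v_i\ne z_i$ for all $i$. Let $z^C$ agree with $v$ on $C$ and with $z$ elsewhere, and put
$$D^v_Ag(z)=\sum_{C\subseteq A}(-1)^{|A\setminus C|}g(z^C).$$

Let $\tau_{i,\pm}$ exchange the values $z_i$ and $v_i$ in group $(i,\pm1)$. For $C\subseteq A$, the map $\prod_{i\in C}\tau_{i,\sigma_i}\prod_{i\in A\setminus C}\tau_{i,-\sigma_i}$ is an involution that preserves the law of $x$. It carries the tuple $S$ for $z^C$ to the tuple $S$ for $z$. Making this change of variables in each $g(z^C)$ gives
$$D^v_Ag(z)=\mathbb E_z\Big[h\,L_A(x,y)\prod_{i\in A}\sigma_i\Big],\qquad L_A(x,y)=\frac{\big[\prod_{i\in A}(\tau_{i,+}-\tau_{i,-})\,M(y\mid\cdot)\big](x)}{M(y\mid x)}.$$

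The function $L_A$ does not depend on $\sigma$. By privacy, $|L_A|\le\prod_{i\in A}2e^{2\epsilon\,\mathrm{dist}(z_i,v_i)}$. The Cauchy–Schwarz inequality and Parseval's identity in $\sigma$ now give
$$\sum_A(D^v_Ag(z))^2\prod_{i\in A}\Lambda^{-\mathrm{dist}(z_i,v_i)}\le\mathbb E_zh^2. \tag{7}$$

*Step 2: the randomizer.* Let $s=1/(4\Delta\Lambda)$. Starting from its input, $R$ runs a random walk. At a vertex $u$ it stops and outputs $u$ with probability $1/(1+s\deg u)$. Otherwise it moves to a uniform neighbor.

The first step of the walk shows that $R=(I+s\mathcal L)^{-1}$ as a matrix, where $\mathcal L$ is the Laplacian of $G$. It also shows that $R(u',\cdot)\le(\Delta+1/s)R(u,\cdot)$ for adjacent $u,u'$. Since $\Delta+1/s\le17\Delta e^{4\epsilon}$, the privacy claim follows.

For $\phi:V\to\mathbb R$, let $\hat\phi=(I+s\mathcal L)\phi$. Evaluated at the output of $R$ on input $u$, this is an unbiased estimator of $\phi(u)$. Since $s\Delta\le1/16$, the Cauchy–Schwarz inequality gives, for each output $o$,
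$$(\hat\phi(o)-\phi(u))^2\le\tfrac32\Big[(\phi(o)-\phi(u))^2+s\sum_{v\sim o}(\phi(v)-\phi(u))^2\Big].$$
Put $\omega(u,v)=\frac32\big[R(u,v)+s\sum_{o\sim v}R(u,o)\big]$. Then
$$\mathbb E\,\hat\phi^2\le\phi(u)^2+\sum_{v\ne u}\omega(u,v)(\phi(v)-\phi(u))^2. \tag{8}$$

The walk takes $j$ or more steps with probability at most $(s\Delta)^j$, and $s\Delta\Lambda=1/4$. Hence
$$\sum_{v\ne u}\omega(u,v)\Lambda^{\mathrm{dist}(u,v)}\le\tfrac32\Big[\sum_{j\ge1}4^{-j}+\tfrac14\sum_{j\ge0}4^{-j}\Big]=1. \tag{9}$$

*Step 3: comparison.* Estimate $f$ by $\hat g=(I+s\mathcal L)^{\otimes w}g$, evaluated at the $w$ noisy values. Its mean is $g(z)$.

Both sides of (8) are positive semidefinite quadratic forms in $\phi$. Inequalities between such forms are preserved by tensor products, so
$$\mathbb E\,\hat g^2\le\sum_A\ \sum_{v_A}\ (D^v_Ag(z))^2\prod_{i\in A}\omega(z_i,v_i),$$
where each $v_i$ ranges over $V\setminus\{z_i\}$.

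By (9), we can draw the $v_i$ independently so that each value has probability at least $\omega(z_i,v_i)\Lambda^{\mathrm{dist}(z_i,v_i)}$. Averaging (7) over this choice bounds the last sum by $\mathbb E_zh^2$.

Thus $\hat g$ has the same mean as $h$ and no larger second moment at every $z$. Its error is at most $\mathrm{ERROR}_M(W)$. ∎

### Proof of Lemma 6.1

Restrict the records to $\{0,1\}^d$ as before. Let $x$ be uniform. Let $y$ consist of the public randomness, a uniform user index $i$, and the message that user $i$ sends on $x$. The map from $x$ to $y$ is $(\epsilon,\delta)$-private.

Let $K_0$ be the selection channel of $(x,y)$, and let $K$ be that of the smooth pair from Lemma 4.1. For a distribution $P$ on $\{0,1\}^w$, write $KP$ for the law of the output. Then $H(K_0P,KP)\le\sqrt{d\delta}$. By smoothness, any two laws $KP$ and $KP'$ have a bounded density ratio.

*Step 1: a two-point bound.* Define an experiment $\mathcal E_P$ as follows. Draw the public randomness and a uniform query $(S,a)$. Independently for each user, draw $z\sim P$, set the record to $z\oplus a$ on $S$, and fill the other coordinates uniformly. The outcome consists of the public randomness, the query and all the messages.

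Given the query, the records are independent and identically distributed, and the true answer is $\mathbb E_Pf$. The protocol therefore estimates $\mathbb E_Pf$ with mean squared error at most $\alpha^2$.

Under $K_0$ the vector $a=x_S\oplus z$ is uniform and independent of $(z,S)$. So $K_0P$ is the law of the outcome of $\mathcal E_P$ when only a uniformly chosen user's index and message are kept. The messages are independent given the query and the public randomness, whose law does not depend on $P$. Subadditivity of $H^2$ (see [21]) gives
$$H^2(\mathcal E_P,\mathcal E_{P'})\le n\,H^2(K_0P,K_0P').$$

Write $\chi^2=\chi^2(KP'\,\|\,KP)$. The triangle inequality yields
$$\mathrm{TV}(\mathcal E_P,\mathcal E_{P'})\le\sqrt n\,\big(\chi+2\sqrt{d\delta}\big)\le\sqrt n\,\chi+\tfrac14 .$$

Put $\beta=\sqrt8\,\alpha$. If $4\sqrt n\,\chi\le1$, the two-point bound gives $\mathbb E_{P'}f-\mathbb E_Pf\le\beta$. Replacing $P'$ by $P+c(P'-P)$, with $0<c\le1$, multiplies both this difference and $\chi$ by $c$. So for all $P,P'$,
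$$\mathbb E_{P'}f-\mathbb E_Pf\le\beta\max\{1,4\sqrt n\,\chi\}\le\beta(1+4n\chi^2). \tag{10}$$

*Step 2: duality.* For a square-integrable $h$, let $g(z)=\mathbb E_zh$ under $K$, and put
$$\Psi(h;P,P')=\mathbb E_{P'}(f-g)-\mathbb E_P(f-g)+\frac{\mathrm{Var}_{KP}(h)}{16\beta n}.$$
This function is continuous, convex in $h$, and concave in $(P,P')$.

Take $h$ to be $8\beta n$ times the density of $KP'$ with respect to $KP$. Then
$$\Psi=\mathbb E_{P'}f-\mathbb E_Pf-4\beta n\chi^2,$$
which is at most $\beta$ by (10).

The pairs $(P,P')$ form a compact convex set. Sion's minimax theorem [20] therefore gives
$$\inf_h\max_{P,P'}\Psi=\max_{P,P'}\inf_h\Psi\le\beta .$$
Choose a single $h$ with $\Psi\le2\beta$ for all $P,P'$.

Taking $P$ and $P'$ to be point masses shows that the values of $f-g$ lie in an interval of length $2\beta$. After adding a constant to $h$, we have $|f-g|\le\beta$. Taking $P'=P$ gives $\mathrm{Var}_{KP}(h)\le32\beta^2n=256\,n\alpha^2$. ∎
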